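# Locally Satisfiable Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a unique game with $n$ vertices and $k$ labels *$g$-satisfiable* if any $g$ of its edges can be satisfied simultaneously. How much of such a game can be satisfied? For two labels this is a question about short odd cycles. For more labels, one cycle may rule out only some of them, and a contradiction may need many cycles.

We show that a $g$-satisfiable game has value at least $e^{-O(\Lambda)}$, where $\Lambda=\min\{\ln n,\ln k,\sqrt{\ln n\ln k/g}\}$. The exponent is optimal up to a constant factor when $g\le\sqrt n$ and $\Lambda$ exceeds a constant. For $\ln n\ln k\le g\le n^{1/4}$, the worst-case fraction of violated edges is $\Theta(\log n\log k/g)$ if $k\le\sqrt{\log n}$, and is within a factor $O(\log k)$ of this for every $k$.

If all permutations are the identity and conflicts come only from lists of allowed labels, the fraction is $O(\sqrt{\log n}\,\log^{5/2}k/g)$. It follows that the cut relaxation of Group Steiner Tree with $k$ groups has integrality gap $O(\sqrt{\log n}\,\log^{5/2}k)$. This improves the known $O(\log n\log^2k)$ bound whenever $k=n^{o(1)}$.

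## 1 Introduction

A *unique game* consists of a simple graph $G=(V,E)$ on $n\ge2$ vertices, edge weights $w_e>0$, and a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $[k]$ for each edge, where $k\ge2$. A labeling $f:V\to[k]$ satisfies the edge $uv$ if $f(v)=\pi_{uv}(f(u))$. We also let each vertex carry a nonempty *list* of allowed labels, which every labeling must respect. Our positive results permit lists, and our examples use none. The *value* of the game is the largest fraction of the weight that a labeling satisfies, and OPT is the least weight that a labeling violates.

Gupta and Talwar [8] approximate OPT within a factor $O(\log n)$, whatever the value of $k$. Their linear program is built on one kind of obstruction. A label is *bad* for a cycle if propagating it around the cycle changes it. A bad cycle need not be unsatisfiable, however, and the program may use different cycles against different labels. So their theorem does not say how small an actual contradiction must be. Call a game *$g$-satisfiable* if every set of at most $g\ge1$ edges is satisfied by some labeling.

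QUESTION 1.1. *How small can the value of a $g$-satisfiable unique game be?*

Collecting one cycle for each label would cost a factor of $k$. We show that the dependence on $k$ is much milder than this, although it does not disappear.

**Our Results.** The answer changes form at $g\approx\log n\log k$. Set
$$\Lambda=\min\Big\{\ln n,\ \ln k,\ \sqrt{\ln n\,\ln k/g}\Big\}.$$

THEOREM 1.1. *(a) Every $g$-satisfiable game has value at least $e^{-20\Lambda}$.*

*(b) There is a constant $C_0$ such that, if $\Lambda\ge C_0$ and $g\le\sqrt n$, some $g$-satisfiable game with $n$ vertices and at most $k$ labels has value at most $e^{-\Lambda/10}$.*

For example, when $k=n$ and $g$ is fixed, the worst value is $n^{-\Theta(1/\sqrt g)}$. Above the threshold the value tends to one, and we can say how quickly.

THEOREM 1.2. *(a) Every $g$-satisfiable game has value at least*
$$1-O\!\left(\frac{\log k\cdot\min\{\log n+k^2,\ \log n\log k\}}{g}\right).$$

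*(b) If $n$ is large and $\ln n\ln k\le g\le n^{1/4}$, some $g$-satisfiable game with at most $n$ vertices and at most $k$ labels has value at most $1-\Omega(\log n\log k/g)$.*

Suppose next that no label is bad for any cycle. After renaming labels, every permutation is then the identity. A contradiction is now a tree whose lists have no common label. For these games the dependence on $n$ drops to $\sqrt{\log n}$.

THEOREM 1.3. *Every $g$-satisfiable game whose permutations are all the identity has value at least $1-O(\sqrt{\log n}\,\log^{5/2}k/g)$.*

The proof allows arbitrary edge lengths, and so has a consequence in network design.

COROLLARY 1.1. *On $n$-vertex graphs with $k\ge2$ groups, the cut relaxation of rooted Group Steiner Tree has integrality gap $O(\sqrt{\log n}\,\log^{5/2}k)$.*

The proof of Theorem 1.1(a) is a randomized polynomial-time algorithm. Theorems 1.2(a) and 1.3 and the corollary are existence statements.

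Local versus global satisfiability goes back to Lieberherr and Specker [13]; see also Trevisan [16] and Dvořák, Král' and Pangrác [4]. That work seeks bounds independent of $n$. For $k=2$ and not-equal constraints, Question 1.1 is the classical problem of making a graph of large odd girth bipartite [1, 12], and the answer $\Theta(\log n/g)$ follows from [8]. Yoshida [19] studies the related problem of testing unique games with few queries. We know of no earlier treatment of the joint dependence on $n$, $k$ and $g$.

For Group Steiner Tree, Garg, Konjevod and Ravi [7], combined with tree embeddings [6], bound the gap by $O(\log n\log N\log k)$, where $N$ is the size of the largest group. On hierarchically well-separated trees the gap is $\Theta(\log^2k)$ (see Halperin et al. [9]), which gives $O(\log n\log^2k)$ in general. These are the best earlier polylogarithmic bounds that we know, and both pay $\log n$ for the embedding. A recent preprint [20] addresses the approximability of the problem itself; our corollary concerns only the relaxation.

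**Our Techniques.** By set-cover duality, each vertex has a distribution on labels of which every short subgame excludes only a small part. If these distributions vary slowly along edges, a form of the propagation rounding of [8] finishes the job. The main work is to choose them so that they do. Our basic tool, Lemma 2.2, says that such a distribution can be moved a distance $\delta$ at a $\chi^2$ cost of $O(\delta\log k)$.

We make the choice in three ways. For few labels we average over the simplex. For many labels we descend a hierarchical partition. For identity permutations we replace the partition by heat flow on the graph, which saves a square root. The last argument uses the principle, going back to Varopoulos [18], that entropy bounds the speed of a random walk.

## 2 A Covering Relaxation

Call a subgraph *unsatisfiable* if no labeling satisfies all of its edges. For edge lengths $d$, write $d(H)$ for the total length of a subgraph $H$. Consider the relaxation
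$$\text{minimize } Z=\sum_e w_e\,d(e)\quad\text{s.t.}\quad d(H)\ge1\ \text{ for all unsatisfiable }H,\qquad d\ge0.\tag{LP}$$
In a $g$-satisfiable game, $d\equiv1/g$ is feasible.

Fix any feasible $d$, and let $\operatorname{dist}$ be its shortest-path distance. We may assume that $G$ is connected and, by continuity, that $d>0$. For a vector $q\in\mathbb R^k$, write $q(B)=\sum_{l\in B}q_l$, and let $|q|$ be its $\ell_1$ norm. A walk $W$ defines a permutation $\pi_W$, which *transports* labels and vectors from its first vertex to its last.

We extend bad labels from cycles to arbitrary subgraphs. For a connected subgraph $H$ containing $v$, let $B_v(H)$ be the set of labels that $v$ receives in no labeling satisfying $H$. We allow $H=\{v\}$, in which case $B_v(H)$ is the complement of the list of $v$. Three facts are immediate.

- $B_v(H)\cup B_v(H')\subseteq B_v(H\cup H')$.
- If $W$ is a walk from $u$ to $v$, then $\pi_W^{-1}(B_v(H))\subseteq B_u(H\cup W)$.
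- If $W$ is a closed walk at $v$, then $B_v(W)$ contains every label that $\pi_W$ moves.

Set $\lambda=1+\ln k$, and define the polyhedron
$$K_v=\{q\in\mathbb R^k_{\ge0}:\ q(B_v(H))\le\lambda\,d(H)\text{ for all connected }H\ni v\}.$$

LEMMA 2.1. *Each $K_v$ contains a probability vector.*

*Proof.* If some label lies in no set $B_v(H)$, use its indicator. Otherwise, consider covering $[k]$ by the sets $B_v(H)$, with costs $d(H)$. The subgraphs in any cover have an unsatisfiable union, so the cover costs at least $1$. The set-cover LP has integrality gap at most $\lambda$ [3]. Its dual therefore has a solution $y\ge0$ with $|y|\ge1/\lambda$ and $y(B_v(H))\le d(H)$ for all $H$. Take $y/|y|$. ∎

LEMMA 2.2. *Let $q$ be the transport of a vector in $K_u$ along a walk of length $\delta$ from $u$ to $v$. There is a vector $q'\in K_v$ with $q'\le q$ and*
$$\sum_{l:\,q_l>0}\frac{(q_l-q'_l)^2}{q_l}\le2\lambda\delta .$$

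*Proof.* For every connected $H\ni v$ we have
$$q(B_v(H))\le\lambda(d(H)+\delta).\tag{2.1}$$
Let $q'$ minimize $\sum_l(q_l-q_l')^2/(2q_l)$ among the vectors of $K_v$ supported on the support of $q$. Let $y_H\ge0$ be the Lagrange multipliers, and set $\xi_l=\sum_{H:\,l\in B_v(H)}y_H$. Stationarity and complementary slackness give
$$q'_l=q_l(1-\xi_l)_+,\qquad \lambda\sum_Hy_H\,d(H)=\sum_lq'_l\,\xi_l .$$

Pick each $H$ independently with probability $1-e^{-y_H}\le y_H$. Let $U$ be the union of $\{v\}$ and the subgraphs picked. Then $l\in B_v(U)$ with probability at least $1-e^{-\xi_l}$, and $\mathbb E\,d(U)\le\sum_Hy_Hd(H)$. Taking the expectation of (2.1) for $U$ gives
$$\sum_lq_l\big[1-e^{-\xi_l}-\xi_l(1-\xi_l)_+\big]\le\lambda\delta .$$
The bracket is at least $\frac12\min\{\xi_l,1\}^2$, and $q_l-q_l'=q_l\min\{\xi_l,1\}$. ∎

We will apply Lemma 2.2 at $J=\lceil2\log_2k\rceil$ scales, and ignore corrections that are relatively small. Set $\eta=1/(4J)$. For $r_1,\dots,r_j\ge0$ with $j\le J$, define
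$$\chi(r_1,\dots,r_j)=\Big(1-2\sum_i(r_i-\eta)_+\Big)_+ .$$
Then $0\le\chi\le1$, and
$$\chi>0\ \Longrightarrow\ 1-\sum_ir_i>\tfrac14,\qquad\qquad (r-\eta)_+\le\min\{r,\ Jr^2\}.\tag{2.2}$$
Products, quotients and $\chi$ are applied to vectors coordinate by coordinate. Coordinates with zero denominator are dropped.

## 3 Rounding the Relaxation

Theorems 1.2(a) and 1.3 are the case $d\equiv1/g$ of the following statement.

THEOREM 3.1. *Let $d$ be feasible for (LP), with objective value $Z$. Then:*

*(i) $\mathrm{OPT}\le O(\log k\,(\log n+k^2))\,Z$;*

*(ii) $\mathrm{OPT}\le O(\log n\log^2k)\,Z$;*

*(iii) $\mathrm{OPT}\le O(\sqrt{\log n}\,\log^{5/2}k)\,Z$ if all permutations are the identity.*

We use the theorem of Fakcharoenphol, Rao and Talwar [6] in two standard forms. First, there is a random tree $T$ on $V$, each edge $uv$ having length $\operatorname{dist}(u,v)$, such that $\mathbb E\,d_T(u,v)=O(\log n)\operatorname{dist}(u,v)$ for all $u,v$. Second, for any scales $\Delta_j=2^{-j}\Delta_0$ there are random partitions $\mathcal P_0,\mathcal P_1,\dots$ of $V$, each refining the previous one, such that the clusters of $\mathcal P_j$ have diameter at most $\Delta_j$ and
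$$\sum_j\Delta_j\Pr[\mathcal P_j\text{ separates }u,v]=O(\log n)\operatorname{dist}(u,v).\tag{3.1}$$

The next lemma is a version of the argument in [8].

LEMMA 3.1. *Suppose each vertex $v$ has a probability vector $x_v\in16K_v$. Then*
$$\mathrm{OPT}\le\sum_{uv\in E}w_{uv}\,|\pi_{uv}x_u-x_v|+O(\lambda\log n)\,Z .$$

*Proof.* Sample $T$, and realize each of its edges by a shortest path of $G$. Rename the labels at each vertex so that these paths have the identity permutation. By correlated sampling [11], draw labels $f(v)\sim x_v$ with $\Pr[f(u)\ne f(v)]\le|x_u-x_v|$. These labels respect the lists.

For an edge $e=uv$, let $M$ be the set of labels that $\pi_{uv}$ moves. They are also moved by the closed walk consisting of $e$ and the tree route back to $u$. Hence $x_u(M)\le16\lambda(d(e)+d_T(u,v))$. The edge is violated only if $f(u)\in M$ or $f(u)\ne f(v)$. This has probability at most
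$$x_u(M)+|x_u-x_v|\le3x_u(M)+|\pi_{uv}x_u-x_v| .$$
Now average over $T$. ∎

Below we normalize nonnegative vectors of mass at least $1/2$. This increases their $\ell_1$ distances by a factor of at most $4$.

### 3.1 Choosing the Distributions: Few Labels

We use two standard properties of Gibbs distributions: they nearly minimize convex functions [10], and they are stable under perturbation [14].

*Proof of Theorem 3.1(i).* On the probability simplex define
$$\Phi_v(x)=\max_{H\ni v}\big[x(B_v(H))-\lambda d(H)\big],$$
where $H$ ranges over connected subgraphs. This function is convex and nonnegative. By Lemma 2.1 it vanishes at some point $x^*$. Let $y_v$ be the mean of the density proportional to $e^{-\beta\Phi_v}$, where $\beta=2k^2$.

Write $I(\beta)=\int e^{-\beta\Phi_v}$. Shrinking the simplex towards $x^*$ by a factor $\theta\le1$ and using convexity gives $I(\beta)\ge\theta^{k-1}I(\theta\beta)$. Thus $\beta^{k-1}I(\beta)$ is nondecreasing. Differentiating shows that the mean of $\Phi_v$ is at most $(k-1)/\beta$. By Jensen's inequality, $\Phi_v(y_v)\le1/(2k)$.

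For an edge $e=uv$, the second fact about the sets $B_v(H)$ gives $|\Phi_v(\pi_{uv}x)-\Phi_u(x)|\le\lambda d(e)$ for all $x$. After transport, the two densities therefore agree within a factor $e^{2\beta\lambda d(e)}$. Their total variation distance is at most $2\beta\lambda d(e)$, so $|\pi_{uv}y_u-y_v|\le4\beta\lambda d(e)$.

Let $y'_v=(y_v-\frac1{2k})_+$. It has mass at least $1/2$, and
$$y'_v(B_v(H))\le\big(y_v(B_v(H))-\tfrac1{2k}\big)_+\le\lambda d(H).$$
Hence $x_v=y_v'/|y_v'|$ lies in $2K_v$, and $|\pi_{uv}x_u-x_v|\le32k^2\lambda\,d(e)$. Apply Lemma 3.1. ∎

### 3.2 Choosing the Distributions: Many Labels

*Proof of Theorem 3.1(ii).* Sample partitions $\mathcal P_0,\dots,\mathcal P_J$ satisfying (3.1), with $\Delta_0=1/(32\lambda J)$. Choose a center in each cluster, and fix a shortest path for each pair of vertices. A vertex $v$ has centers $c_0,\dots,c_J$. The fixed paths join $c_0,\dots,c_J,v$ into a walk, and we identify labels along this walk by transport.

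At $c_0$, take the vector of Lemma 2.1 and set its entries below $1/(4k)$ to zero. Call the result $a=q_0$; it has mass at least $3/4$. Obtain $q_j\in K_{c_j}$ from $q_{j-1}$ by Lemma 2.2, making this choice once for each cluster. Set
$$r_j=\frac{q_{j-1}-q_j}{a},\qquad y^{(j)}=a\,\chi(r_1,\dots,r_j),\qquad y_v=y^{(J)}.$$
Since $q_{j-1}\le a$, we have $|a\,r_j^2|\le2\lambda\Delta_{j-1}$. By (2.2),
$$y^{(j)}\le4q_j,\qquad |y^{(j)}-y_v|\le2J\sum_{i>j}2\lambda\Delta_{i-1}\le8\lambda J\Delta_j.\tag{3.2}$$
Taking $j=0$ gives $|y_v|\ge1/2$.

By (2.2) again, $q_J$ is at least $1/(16k)\ge4\lambda\Delta_J$ on the support of $y_v$. So for every set $B$ of labels and every $\ell\ge0$,
$$q_J(B)\le\lambda(\ell+2\Delta_J)\quad\Longrightarrow\quad y_v(B)\le8\lambda\ell.\tag{3.3}$$
Indeed, if $B$ meets that support, then $2\lambda\Delta_J\le q_J(B)/2$, so $q_J(B)\le2\lambda\ell$. Since $\operatorname{dist}(c_J,v)\le\Delta_J$, (2.1) and (3.3) show that $y_v\in8K_v$. Thus $x_v=y_v/|y_v|$ lies in $16K_v$.

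It remains to bound $|\pi_{uv}y_u-y_v|$ for an edge $e=uv$.

*Case I: $\mathcal P_0$ separates $u$ and $v$.* The distance is at most $2=O(\lambda J\Delta_0)$.

*Case II: $\mathcal P_{j+1}$ is the first partition to separate them.* By (3.2), each of $y_u,y_v$ is within $8\lambda J\Delta_j$ of a transport of the same vector $y^{(j)}\in4K_{c_j}$. The two routes from $c_j$, together with $e$, form a closed walk of length at most $d(e)+4\Delta_j$. The labels that this walk moves have $y^{(j)}$-mass at most $4\lambda(d(e)+4\Delta_j)$. The distance is therefore $O(\lambda d(e)+\lambda J\Delta_{j+1})$.

*Case III: $\mathcal P_J$ does not separate them.* Both vectors are transports of $y^{(J)}$. The closed walk at $c_J$ has length at most $d(e)+2\Delta_J$. By (3.3), the distance is at most $16\lambda d(e)$.

By (3.1), the expected distance is $O(\lambda J\log n)\,d(e)$. Apply Lemma 3.1. ∎

### 3.3 Games Without Bad Cycles

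Now assume that all permutations are the identity. Scale the weights so that $Z=1/2$. Then $\mu(v)=\sum_{e\ni v}w_ed(e)$ is a probability measure. Set $c_e=w_e/d(e)$ and
$$(Lf)(v)=\frac1{\mu(v)}\sum_{e=uv}c_e\,(f(u)-f(v)),\qquad P_t=e^{tL}.$$
This is a continuous-time random walk, reversible with respect to $\mu$. Writing $\nabla_ef=f(u)-f(v)$ for $e=uv$, we have $\langle Lf,f'\rangle_\mu=-\sum_ec_e\nabla_ef\,\nabla_ef'$. For vector-valued $f$, we apply $P_t$ to each coordinate and define
$$\mathrm{TV}(f)=\sum_ew_e|\nabla_ef|.$$

LEMMA 3.2. *If each $f(v)$ is a probability vector on $N$ points, then $\int_0^\infty\mathrm{TV}(P_tf)^2\,dt\le\ln N$.*

*Proof.* Let $f_t=P_tf$, and let $S(t)\in[0,\ln N]$ be the $\mu$-average of the entropy of $f_t(v)$. Then
$$S'(t)=\sum_{e,l}c_e\,\nabla_ef_{t,l}\,\nabla_e\ln f_{t,l}.$$
For positive $\alpha,\alpha'$ we have $(\alpha-\alpha')^2/(\alpha+\alpha')\le(\alpha-\alpha')(\ln\alpha-\ln\alpha')$. Cauchy–Schwarz now gives
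$$\mathrm{TV}(f_t)^2\le S'(t)\sum_{e=uv}w_ed(e)\big(|f_t(u)|+|f_t(v)|\big)=S'(t).\qquad∎$$

Fix the times $\tau_j=4^{-j}/(10^8\lambda^2\ln n)$ for $1\le j\le J+1$.

LEMMA 3.3. *There is a nondecreasing function $D$ such that*
$$\sum_{v,u}\mu(v)P_t(v,u)\operatorname{dist}(u,v)\le D(t)\le\sqrt{t\ln n},\qquad\quad \sum_{j=1}^J\frac{D(2\tau_j)}{\sqrt{\tau_j}}\le\sqrt{6J\ln n}.$$

*Proof.* Let $\sigma(t)=\sum_u\mathrm{TV}(P_t\mathbf 1_u)$ and $D(t)=\int_0^t\sigma$. Lemma 3.2, with $f(v)$ the point mass at $v$, gives $\int\sigma^2\le\ln n$. Hence $D(t)\le\sqrt{t\ln n}$.

The expected distance equals $\sum_u\langle P_t\mathbf 1_u,\operatorname{dist}(u,\cdot)\rangle_\mu$. Its derivative is at most $\sigma(t)$, because $|\nabla_e\operatorname{dist}(u,\cdot)|\le d(e)$. This proves the first inequality.

The last sum equals $\int\sigma\omega$, where $\omega=\sum_{j\le J}\tau_j^{-1/2}\mathbf 1_{[0,2\tau_j]}$. Since $\int\omega^2=2\sum_{i,j\le J}2^{-|i-j|}\le6J$, Cauchy–Schwarz completes the proof. ∎

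LEMMA 3.4. *There are vectors $x(v)\in\mathbb R_{\ge0}^k$, each supported on the list of $v$, such that*
$$\sum_v\mu(v)|x(v)|\ge\tfrac12,\qquad \mathrm{TV}(x)=O\big(\lambda J^{3/2}\sqrt{\ln n}\big).$$

*Proof.* Choose independent times $t_j$, uniform in $[\tau_j,2\tau_j]$, for $1\le j\le J+1$.

*Step 1: Smooth and correct.* Let $a_0(v)=q_0(v)\in K_v$ be a probability vector. For $j=1,\dots,J$ we define
$$a_j=P_{t_j}a_{j-1},\qquad q_j=P_{t_j}q_{j-1}-h_j,$$
where the correction $h_j\ge0$ is chosen as follows. For each pair $u,v$, Lemma 2.2 gives $h^{u,v}\ge0$ with
$$q_{j-1}(u)-h^{u,v}\in K_v,\qquad \big|(h^{u,v})^2/a_{j-1}(u)\big|\le2\lambda\operatorname{dist}(u,v).$$
Here we used $q_{j-1}\le a_{j-1}$. Set $h_j(v)=\sum_uP_{t_j}(v,u)h^{u,v}$. Then $q_j(v)\in K_v$ by convexity. By the convexity of $(h,a)\mapsto h^2/a$ and Lemma 3.3,
$$\sum_v\mu(v)\,\big|h_j(v)^2/a_j(v)\big|\ \le\ \varepsilon_j:=2\lambda D(2\tau_j)\ \le\ 3\cdot10^{-4}\,2^{-j}.\tag{3.4}$$

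Smooth once more, obtaining $a=P_{t_{J+1}}a_J$ and $q=P_{t_{J+1}}q_J$. With $T_j=t_{j+1}+\dots+t_{J+1}$, we have
$$a=P_{T_j}a_j,\qquad q=a\Big(1-\sum_{j=1}^Jr_j\Big),\qquad\text{where } r_j=\frac{P_{T_j}h_j}{P_{T_j}a_j}.$$
Define $y=\big(a\,\chi(r_1,\dots,r_J)-\frac1{4k}\big)_+$.

By Cauchy–Schwarz and (3.4), the $\mu$-average mass of $h_j$ is at most $\sqrt{\varepsilon_j}$. The same holds for $ar_j=P_{T_j}h_j$. So the average mass of $y$ is at least $\frac34-2\sum_j\sqrt{\varepsilon_j}\ge\frac58$.

*Step 2: Bound the variation.* For an edge $e=uv$ and a label $l$, let $m_{e,l}=\min\{a(u,l),a(v,l)\}$. Since $0\le\chi\le1$, we have $|\nabla_e(a\chi)_l|\le|\nabla_ea_l|+m_{e,l}|\nabla_e\chi_l|$. The term $(r_j-\eta)_+$ changes across $e$ only if $r_j>\eta$ at one of its ends. Hence
$$\mathrm{TV}(y)\le\mathrm{TV}(a)+\frac2\eta\sum_{j=1}^JY_j,\qquad Y_j=\sum_{e=uv,\ l}w_e\,m_{e,l}\,|\nabla_er_{j,l}|\max\{r_j(u,l),r_j(v,l)\}.$$
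The time $T_0$ has density at most $1/\tau_1$. So Lemma 3.2 gives
$$\mathbb E\,\mathrm{TV}(a)\le\sqrt{\ln k/\tau_1}=O\big(\lambda\sqrt{J\ln n}\big).$$

To bound $Y_j$, condition on $t_1,\dots,t_j$. For $t\ge0$ write $\alpha=P_ta_j$, $b=P_th_j$ and $r=b/\alpha$, and let
$$F(t)=\sum_{v,l}\mu(v)\,\alpha(v,l)\,r(v,l)^2 .$$
Differentiating gives $F'=-\sum_{e,l}c_e\,[\,2\nabla_er_l\nabla_eb_l-\nabla_e(r_l^2)\nabla_e\alpha_l\,]$. Substituting $b=\alpha r$ turns this into
$$-F'(t)=\sum_{e=uv,\ l}c_e\,\big(\alpha(u,l)+\alpha(v,l)\big)(\nabla_er_l)^2 .$$
So $F$ is nonincreasing, and $F(0)\le\varepsilon_j$ by (3.4). Writing $w_e=\sqrt{c_e}\sqrt{w_ed(e)}$ and applying Cauchy–Schwarz, we get
$$Y_j^2\le-F'(T_j)\,F(T_j).$$
The time $T_j$ is independent of $t_1,\dots,t_j$ and has density at most $1/\tau_{j+1}$. Therefore $\mathbb E\,Y_j^2\le\varepsilon_j^2/\tau_{j+1}$, which gives $\mathbb E\,Y_j\le4\lambda D(2\tau_j)/\sqrt{\tau_j}$. By Lemma 3.3,
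$$\mathbb E\,\mathrm{TV}(y)=O\big(\lambda J^{3/2}\sqrt{\ln n}\big).$$
Fix times that achieve this bound.

*Step 3: Enforce the lists.* Let $\delta_l(v)$ be the distance from $v$ to the nearest vertex that forbids $l$, or $\infty$ if there is none. Set
$$x(v,l)=\min\{y(v,l),\ 4\lambda\delta_l(v)\}.$$
This vector is supported on the list of $v$.

Since $q_J(u)\in K_u$, we have $q_J(u,l)\le\lambda\delta_l(u)$. Thus $q(v,l)\le\lambda(\delta_l(v)+D_v)$, where $D_v=\sum_uP_{t_{J+1}}(v,u)\operatorname{dist}(u,v)$. By (2.2), $y\le(4q-\frac1{4k})_+$. It follows that $x(v)=y(v)$ outside the set
$$X=\{v:\ D_v>1/(16k\lambda)\}.$$
By Markov's inequality, Lemma 3.3 and $2^J\ge k^2$, we have $\mu(X)\le16k\lambda D(2\tau_{J+1})\le1/(100k)$.

Hence the average mass of $x$ is at least $\frac58-\mu(X)\ge\frac12$. On an edge meeting $X$ we have $|\nabla_ex|\le|\nabla_ey|+4k\lambda d(e)$. Thus $\mathrm{TV}(x)\le\mathrm{TV}(y)+4k\lambda\mu(X)\le\mathrm{TV}(y)+\lambda$. ∎

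*Proof of Theorem 3.1(iii).* Consider the level sets $\{v:x(v,l)>\theta\}$. Summed over $l$ and integrated over $\theta>0$, their boundary weights give $\mathrm{TV}(x)$ and their measures give at least $1/2$. So there are a nonempty set $S$ and a label $l$, allowed throughout $S$, such that
$$w(\partial S)\le A\sum_{v\in S}\sum_{e\ni v}w_ed(e),\qquad A=O\big(\sqrt{\log n}\,\log^{5/2}k\big).$$
This inequality does not depend on the scaling of $w$.

Label $S$ with $l$, remove it, and repeat in each remaining component. The lengths remain feasible, and an isolated vertex takes any allowed label. Only boundary edges are violated, and each edge is charged at most twice. The total cost is at most $2AZ$. ∎

*Proof of Corollary 1.1.* We are given edge costs, a root and $k$ groups of vertices. Let $\mathrm{ST}$ be the least cost of a tree that contains the root and meets every group; we may assume $\mathrm{ST}>0$. A solution $w$ of the cut relaxation puts weight at least $1$ on every cut separating the root from a whole group.

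Form a game on the support of $w$, with weights $w$, identity permutations and labels $0,\dots,k$. Forbid label $0$ at the root, and label $i$ on group $i$. Every unsatisfiable subgraph has a component that contains the root and meets every group. So $d(e)=\mathrm{cost}(e)/\mathrm{ST}$ is feasible for (LP).

In any labeling the root has some label $i\ge1$. The set of vertices labeled $i$ contains the root and misses group $i$, so $\mathrm{OPT}\ge1$. Theorem 3.1(iii) now reads
$$\mathrm{ST}\le O\big(\sqrt{\log n}\,\log^{5/2}k\big)\sum_ew_e\,\mathrm{cost}(e).\qquad∎$$

### 3.4 Lower Bounds

In our examples every contradiction needs many independent cycles, and every cycle costs many edges. The graphs come from a calculation in the style of Erdős [5].

LEMMA 3.5. *Let $p\ge50$ be an integer, let $n\ge p^8$, and set $\gamma=8\ln p/\ln n$. Some graph with $n$ vertices and $pn$ edges has at most $(1+\gamma)s$ edges inside every set of $s\le\sqrt n$ vertices.*

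*Proof.* Choose the edge set uniformly at random, and let $j=\lceil(1+\gamma)s\rceil$. Note that $5ps/n\le n^{-1/4}$. The expected number of $s$-sets spanning at least $j$ edges is at most
$$\Big(\frac{en}s\Big)^s\Big(\frac{es}2\cdot\frac{3p}n\Big)^j\le\Big[5ep\Big(\frac{5ps}n\Big)^\gamma\Big]^s\le\Big(\frac{5e}p\Big)^s .$$
The sum over $s\ge1$ is less than one. ∎

Let $p$ be prime, let $g\le\sqrt n$, and set $m=\lfloor\gamma g\rfloor+2$. We define a game with unit weights on the graph of Lemma 3.5. Its labels are the pairs $(a,t)$ with $a\in\mathbb F_p^m\setminus\{0\}$ and $t\in\mathbb F_p$. Orient each edge $e$, choose $z_e\in\mathbb F_p^m$ independently and uniformly, and give $e$ the permutation
$$(a,t)\mapsto(a,\ t+\langle a,z_e\rangle).$$

LEMMA 3.6. *This game is always $g$-satisfiable. With positive probability its value is at most $7\ln p/p$.*

*Proof.* Consider a connected subgraph with at most $g$ edges. If it contains a cycle, it has $s\le g$ vertices, and its cycle space has dimension at most $\gamma s+1<m$. So some $a\ne0$ is orthogonal to the signed sum of the $z_e$ around each of its cycles. With this $a$, the coordinate $t$ propagates consistently.

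Now take any labeling, and consider the components of its satisfied edges. Those with at most $\sqrt n$ vertices contain at most $2n$ edges in total. There are fewer than $\sqrt n$ others, and $a$ is constant on each. Record a spanning tree and the vector $a$ for each of these large components. Since $m\le3\sqrt n$, the number of possible records is at most $(ep)^np^{m\sqrt n}\le p^{5n}$.

Fix a record. Call a non-tree edge *compatible* if its ends lie in the same tree and the signed sum around its fundamental cycle is orthogonal to that tree's vector. Every satisfied non-tree edge of a large component is compatible. Given the $z_e$ on the trees, edges are compatible independently, each with probability at most $1/p$.

For $j=\lceil6n\ln p\rceil$, the probability that at least $j$ edges are compatible is at most $(en/j)^j\le p^{-6n}$. By a union bound, with positive probability this happens for no record. Then every labeling satisfies at most $3n+6n\ln p\le7n\ln p$ of the $pn$ edges. ∎

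*Proof of Theorem 1.1(b).* Choose a prime $p$ between $e^{\Lambda/8}/2$ and $e^{\Lambda/8}$. Then $n\ge p^8$, and the logarithm of the number of labels is at most
$$(\gamma g+3)\ln p\le\frac{g\Lambda^2}{8\ln n}+\frac{3\Lambda}8\le\ln k .$$
If $C_0$ is large enough, then $p\ge50$ and $7\ln p/p\le e^{-\Lambda/10}\le1/2$. ∎

*Proof of Theorem 1.2(b).* Let $n_0=\lfloor\sqrt n\rfloor$. We start from a $g_0$-satisfiable game with $n_0$ vertices, $O(n_0)$ edges and value $1-\Omega(1)$, where $g_0=\Theta(\log n\log k)$ and $g_0\le g$.

- If $\ln k\ge C_0$, take the construction above with $g_0=\lfloor\ln n_0\ln k/C_0^2\rfloor\le\sqrt{n_0}$. Its parameter $\Lambda$ lies in $[C_0,2C_0]$, so $p=O(1)$.
- Otherwise, take the two-label example of [8, Section 3.3]. It has $O(n_0)$ edges and girth $\Omega(\log n_0)$, and every labeling violates $\Omega(n_0)$ edges.

Replace each edge by a path of $\ell=\lceil g/g_0\rceil$ edges. One of them carries the old permutation, and the rest carry the identity. The new game has $O(n_0\ell)\le n$ vertices.

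Any $g$ edges contain at most $g_0$ complete paths, and incomplete paths can be satisfied by propagation from their ends. So the new game is $g$-satisfiable. Each violated old edge forces a violated new edge. Hence every labeling violates an $\Omega(1/\ell)=\Omega(\log n\log k/g)$ fraction of the edges. ∎

## 4 Propagation Below the Threshold

It remains to prove Theorem 1.1(a). As in Trevisan's algorithm [17], we cut the graph into balls and propagate from their centers. Here we can afford to lose most of the edges.

*Proof of Theorem 1.1(a).* Each single edge is satisfiable. Hence a random labeling from the lists has expected value at least $1/k^2$. Also, $E$ is a union of at most $n$ matchings, so the value is at least $1/n$. Let $s=\sqrt{\ln n\ln k/g}$. These two bounds prove the claim if $s\ge\ln n$ or $s\ge(\ln k)/10$.

Otherwise $\Lambda=s$. Set
$$R=\Big\lceil\frac{\ln n}s\Big\rceil,\qquad m=\Big\lfloor\frac g{2R+1}\Big\rfloor\ge\Big\lfloor\frac{\ln k}{5s}\Big\rfloor\ge\frac{\ln k}{10s}.$$

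We use the partition of Călinescu, Karloff and Rabani [2], with the analysis of Mendel and Naor [15]. Order the vertices at random, and choose $\rho$ uniformly from $\{1,\dots,R\}$. Assign each vertex to the first vertex within $\rho$ hops of it.

Let $b_\rho$ be the number of vertices within $\rho$ hops of $u$. An edge $uv$ is uncut if the first vertex within $\rho+1$ hops of $u$ is within $\rho-1$ hops. By the AM–GM inequality, it is uncut with probability at least
$$\frac1R\sum_{\rho=1}^R\frac{b_{\rho-1}}{b_{\rho+1}}\ge n^{-2/R}.$$

Consider a cluster with center $c$, and fix a path of at most $R$ edges from $c$ to each of its vertices. For an edge $e$ inside the cluster, let $H_e$ consist of $e$ and the paths to its two ends. Let $\theta_l$ be the weighted fraction of these edges with $l\notin B_c(H_e)$. Propagating $l$ from $c$ along the paths satisfies all the edges counted by $\theta_l$. A vertex that would receive a forbidden label takes any allowed one instead.

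Draw $m$ edges of the cluster independently, in proportion to their weights. Their subgraphs $H_e$ have at most $g$ edges in total, so some label avoids all $m$ sets $B_c(H_e)$. A union bound gives $\sum_l\theta_l^m\ge1$. Hence $\max_l\theta_l\ge k^{-1/m}$.

Using the best label in each cluster, the expected value is at least $n^{-2/R}k^{-1/m}\ge e^{-12s}$. ∎

### 4.1 Conclusions and Future Directions

Two gaps remain. For large alphabets, we have not determined whether the violated fraction in Theorem 1.2 grows as $\log k$, as $\log^2k$, or in between. The heat flow of Section 3.3 does not extend directly to general permutations, because a random walk winds around many small cycles and each of them may rename labels. We also do not prove that Theorem 1.3 is tight. When $k=n^{\Theta(1)}$, Corollary 1.1 only matches the earlier $O(\log^3n)$ bound.
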